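# How much faster than EM can ECM be? Sharp bounds on local speeds of convergence

Claude

*Autonomous unpublished manuscript*

## Summary

The ECM algorithm replaces the M-step of EM by $S$ conditional maximizations. Although these achieve only part of the maximization, ECM is known sometimes to converge faster than EM. We determine how much faster, with speed defined as one minus the spectral radius of the Jacobian at a nondegenerate interior maximum. Over all problems with $d$ parameters and $S\ge2$ space-filling steps, the supremum of the ratio of speeds is within a factor of three of $d^{(S-1)/(S+1)}$. For two steps and even $d$ we find it exactly: it is a product of sines, asymptotic to about $1.56\,d^{1/3}$. For fixed $S$, the greatest advantage of multi-cycle ECM over EM has the smaller order $d^{(S-2)/S}$. We also give the corresponding bounds for iteration counts of the linearized ECM and EM algorithms. The main tool is a sharp inequality for matrices whose numerical range lies in a sector.

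*Some key words:* Conditional maximization; EM algorithm; Gauss–Seidel iteration; Gibbs sampler; Multi-cycle ECM; Numerical range; Rate of convergence.

## 1. Introduction

The ECM algorithm of Meng & Rubin (1993) follows each E-step of EM (Dempster, Laird & Rubin, 1977) with $S$ constrained maximizations, or CM-steps. Its multi-cycle version repeats the E-step before every CM-step. Both are meant to simplify EM, and one expects to pay for this with extra iterations. Meng & Rubin point out, however, that ECM can be faster than EM, and also faster than multi-cycle ECM. We ask how large these reversals can be.

We first fix notation. Let $\theta^*\in R^d$ be an interior maximizer of the observed-data log-likelihood. Let $\Omega$ be the observed information at $\theta^*$, assumed positive definite, and let $C\ge\Omega$ be the conditional expectation of the complete-data information. Let the columns of $E_s$ be a basis for the tangent space $V_s$ of the $s$th constraint at $\theta^*$, and put

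$$B_s=E_s(E_s^{T}CE_s)^{-1}E_s^{T},\qquad P_s=I-B_sC,\qquad P=P_S\cdots P_1 .$$

Under the usual smoothness conditions, the Jacobians at $\theta^*$ of EM, ECM and multi-cycle ECM, acting on column vectors, are (Meng, 1994)

$$M_{\rm EM}=I-C^{-1}\Omega,\quad M_{\rm ECM}=I-(I-P)C^{-1}\Omega,\quad M_{\rm MC}=(I-B_S\Omega)\cdots(I-B_1\Omega).\tag{1·1}$$

The speed of an algorithm with Jacobian $M$ is $\sigma=1-\rho(M)$, where $\rho$ is the spectral radius. The matrix $P$ is the Jacobian of the CM algorithm, that is, of ECM with no missing information.

Meng (1994) derived these rates and gave a bivariate example with $\sigma_{\rm ECM}>\sigma_{\rm EM}$. The phenomenon is discussed further by Liu & Rubin (1998, § 4.3) and van Dyk & Meng (2010, § 5.4). Van Dyk & Meng (1997) studied the ordering and grouping of the CM-steps, and Sexton & Swensen (2000) constructed steps for which the two speeds agree. We know of no earlier determination of how large the ratio can be.

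We show that, for each fixed $S\ge2$, the suprema of the ratios have the following exact orders in $d$.

| Ratio | Order of supremum |
|---|---|
| $\sigma_{\rm ECM}/\sigma_{\rm EM}$ and $\sigma_{\rm ECM}/\sigma_{\rm MC}$ | $d^{(S-1)/(S+1)}$ |
| $\sigma_{\rm MC}/\sigma_{\rm EM}$ and $\sigma_{\rm MC}/\sigma_{\rm ECM}$ | $d^{(S-2)/S}$ |

The two remaining ratios, with $\sigma_{\rm EM}$ in the numerator, are unbounded when $d\ge2$, because CM can be arbitrarily slow. The table shows that merely splitting the M-step in two can accelerate EM by an unbounded factor. If a second E-step is then inserted between the two halves, the factor is bounded.

The idea is as follows. The matrix $(I-M_{\rm EM})^{-1}$ is self-adjoint in a suitable inner product, whereas $(I-M_{\rm ECM})^{-1}$ is not. The latter can therefore have eigenvalues much smaller than its norm. Its asymmetry is limited by a sector whose angle depends only on $S$, and that angle sets the exponent.

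Section 2 gives two examples, § 3 the formal definitions, and § 4 the matrix inequality. Sections 5 and 6 treat ECM and multi-cycle ECM, and § 7 contains discussion.

## 2. Motivating examples

When the CM-steps update the blocks of a partition of $\theta$, we have $M_{\rm ECM}=I-\Lambda^{-1}\Omega$, where $\Lambda$ is the block lower triangle of $C$, diagonal blocks included; see (3·2). Write $\mathbf 1$ for a vector of ones, and let $0<c<1$.

*Example 1: One step for each parameter.* Take $S=d$, $C=(1-c)I+c\mathbf 1\mathbf 1^T$ and $\Omega=\epsilon I$, with $\epsilon\le1-c$. Then $M_{\rm ECM}$ is triangular and $\sigma_{\rm ECM}=\epsilon$, whereas $\sigma_{\rm EM}=\epsilon/\{1+(d-1)c\}$. The ratio approaches $S$ as $c\to1$.

This might suggest that $S$ steps gain at most a factor $S$. To do better, we choose $\Omega$ so that $M_{\rm ECM}$ is triangular in another basis. If $X$ is nonsingular and $\Omega=\epsilon(XX^T)^{-1}$, with $\epsilon$ small enough that $\Omega\le C$, then

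$$X^{-1}M_{\rm ECM}X=I-\epsilon(X^T\Lambda X)^{-1},\qquad \sigma_{\rm EM}=\epsilon/\lambda_{\max}(X^TCX).\tag{2·1}$$

*Example 2: Two steps that gain more than a factor of two.* Take blocks $\theta_1$ and $(\theta_2,\theta_3)$, and

$$C=\begin{pmatrix}1&c&0\\c&1&0\\0&0&6-c\end{pmatrix}.$$

The vectors $x_1=(3,-1,1)^T$, $x_2=(6-c,6-c,c-2)^T$ and $x_3=(-1,3,1)^T$ satisfy $x_a^T\Lambda x_b=0$ for $a<b$. Let $X$ have columns $x_a/(x_a^T\Lambda x_a)^{1/2}$. Then $X^T\Lambda X$ is unit lower triangular, so $\sigma_{\rm ECM}=\epsilon$. The ratio of speeds is $\lambda_{\max}(X^TCX)$, which tends to $(45+\sqrt{489})/32>2.09$ as $c\to1$.

## 3. Formal definitions and basic properties

**Definition 1.** A *problem of order* $(d,S)$ consists of real symmetric $d\times d$ matrices $0<\Omega\le C$ and nonzero subspaces $V_1,\dots,V_S$ that together span $R^d$. Its rate matrices are given by (1·1).

The spanning requirement is Meng & Rubin's space-filling condition at $\theta^*$. Every problem arises from a statistical model. Take independent vectors

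$$Y_{\rm obs}\sim N(\Omega^{1/2}\theta,I),\qquad Y_{\rm mis}\sim N\{(C-\Omega)^{1/2}\theta,I\},\tag{3·1}$$

with linear constraints. In this model each iteration multiplies $\theta-\theta^*$ by exactly the matrix in (1·1).

Speeds are unchanged by linear reparameterization, so in proving upper bounds we may take $\Omega=I$. Then $\sigma_{\rm EM}=1/\|C\|$ and $0\le B_s\le C^{-1}\le I$. We may also *pad* a problem with a fully observed parameter, orthogonal to the others and updated in the first step. This appends a zero row and column to each rate matrix, so all our suprema are nondecreasing in $d$.

**Definition 2.** For $0\le\alpha<1$, let $\mathcal K_\alpha$ be the closed sector $|\arg z|\le\alpha\pi/2$, including $0$. A square matrix $T$ is $\alpha$-*sectorial* if $x^*Tx\in\mathcal K_\alpha$ for every complex vector $x$.

This property is preserved by sums, complex conjugation, inversion and the maps $T\mapsto X^*TX$. It forces the eigenvalues to lie in $\mathcal K_\alpha$. Write $H(T)=(T+T^*)/2$. If $T$ is real and $H=H(T)>0$, then $T=H^{1/2}(I+Z)H^{1/2}$, with $Z=Z(T)$ real and skew-symmetric. The least $\alpha$ for which $T$ is $\alpha$-sectorial, which we call its *index*, is given by $\tan(\alpha\pi/2)=\|Z\|$.

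Put $\alpha_k=(k-1)/(k+1)$. That products of projections have numerical range in a sector goes back to Delyon & Delyon (1999); see also Crouzeix (2008) and Badea & Seifert (2016). For projections, the angle in part (a) below is implicit in the exact description of Jeong et al. (2023). Parts (b) and (c) are estimates of a standard kind. We include a proof, since we need the case of positive contractions.

**Lemma 1.** *Let $0\le A_s\le I$ $(s=1,\dots,k)$ be self-adjoint on a complex inner-product space. Put $\Pi=(I-A_k)\cdots(I-A_1)$ and $a(y)=\sum\langle y,A_sy\rangle$. Then*

(a) $\langle y,(I-\Pi)y\rangle\in\mathcal K_{\alpha_k}$;

(b) $|\langle y,(I-\Pi)y\rangle|\le k\,a(y)$;

(c) $\|y\|^2-\|\Pi y\|^2\ge a(y)/k^2$.

*Proof.* Put $y_0=y$, $u_s=A_sy_{s-1}$, $y_s=y_{s-1}-u_s$ and $w_s=y-y_s$. Then

$$\langle y,w_k\rangle=\sum_s\langle y_s,u_s\rangle+\Big\{\sum_s\|w_s\|^2-\sum_{s\ge2}\langle w_s,w_{s-1}\rangle\Big\}.$$

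The first sum is nonnegative, and is zero for projections. The last sum has modulus at most $\cos\{\pi/(k+1)\}\sum\|w_s\|^2$, because the adjacency matrix of a path with $k$ vertices has largest eigenvalue $2\cos\{\pi/(k+1)\}$. The expression in braces therefore lies in the sector of half-angle $\pi/2-\pi/(k+1)$, which proves (a).

Put $a_s=\|A_s^{1/2}y\|$ and $b_s=\|A_s^{1/2}y_{s-1}\|$, so that $|a_s-b_s|\le\|w_{s-1}\|$. The two recursions $w_s=w_{s-1}+u_s=A_sy+(I-A_s)w_{s-1}$ bound $\|w_s\|$ by both $\sum_{r\le s}b_r$ and $\sum_{r\le s}a_r$. Hence $a_s\le\sum_{r\le s} b_r$ and $b_s\le\sum_{r\le s} a_r$. Part (b) follows from $|\langle y,w_k\rangle|\le\sum a_sb_s\le(\sum a_s)^2$. Part (c) follows from $\sum a_s^2\le k^2\sum b_s^2$ and $\|y_{s-1}\|^2-\|y_s\|^2\ge b_s^2$. □

The matrix $B_sC$ is the projection onto $V_s$ that is orthogonal for $\langle x,y\rangle_C=x^*Cy$. Since the subspaces span, $B=\sum B_s$ is positive definite, and Lemma 1(c) shows that $I-P$ is invertible. Define

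$$\Lambda=C(I-P)^{-1},\qquad\text{so that}\quad M_{\rm ECM}=I-\Lambda^{-1}\Omega .$$

Let $E=(E_1,\dots,E_S)$. Then $Py=y-E\tau$, where $\tau$ solves $E_s^TC(y-\sum_{r\le s}E_r\tau_r)=0$ for every $s$. Writing tril for the block lower triangle, we obtain

$$\Lambda^{-1}=E\{\operatorname{tril}(E^TCE)\}^{-1}E^T.\tag{3·2}$$

For a partition, $E=I$ and $\Lambda=\operatorname{tril}(C)$. The same calculation then gives $M_{\rm MC}=I-\Lambda_{\rm MC}^{-1}\Omega$, where $\Lambda_{\rm MC}$ is block lower triangular, with the diagonal blocks of $C$ and the subdiagonal blocks of $\Omega$.

Let $\lambda$ be the smallest eigenvalue of $B\Omega$. Since $B\le SC^{-1}$, we have $\lambda\le S\sigma_{\rm EM}$.

**Lemma 2.** *In every problem,*

(a) $\Lambda$ *is $\alpha_S$-sectorial;*

(b) $2H(\Lambda)\ge C+B^{-1}\ge(1+1/S)C$;

(c) *$M_{\rm ECM}$ and $M_{\rm MC}$ have squared $\Omega$-norms at most $1-\lambda/S^2$, and hence speeds at least $\lambda/(2S^2)$.*

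*Proof.* Write $x=(I-P)y$, so that $x^*\Lambda x=\langle x,y\rangle_C$. Lemma 1(a) with $A_s=B_sC$ gives (a). In the notation of that proof, $x=\sum u_s$ with $u_s\in V_s$, and

$$\langle y,x\rangle_C=\sum_{r\le s}\langle u_r,u_s\rangle_C,\qquad 2\operatorname{Re}x^*\Lambda x=\|x\|_C^2+\sum\|u_s\|_C^2.\tag{3·3}$$

With $\xi=B^{-1}x$, the Cauchy–Schwarz inequality gives

$$\xi^*B\xi=\sum\langle B_s\xi,u_s\rangle_C\le(\xi^*B\xi)^{1/2}\Big(\sum\|u_s\|_C^2\Big)^{1/2}.$$

Thus $x^*B^{-1}x\le\sum\|u_s\|_C^2$, which proves (b).

For (c), take $\Omega=I$. The claim for $M_{\rm MC}$ is Lemma 1(c) with $A_s=B_s$. For ECM, given $\xi$, put $y=C^{-1}\xi$, so that $M_{\rm ECM}\xi=\xi-x$. Since $C\ge I$,

$$\|\xi\|^2-\|\xi-x\|^2\ge2\operatorname{Re}\langle y,x\rangle_C-\|x\|_C^2=\|y\|_C^2-\|Py\|_C^2\ge\xi^*B\xi/S^2.\qquad\square$$

## 4. An extremal problem for sectorial matrices

For $0\le\alpha\le1$ and $m=\lfloor d/2\rfloor$, define

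$$F_d(\alpha)=\prod_{k=1}^{m}\frac{\sin^2\{(2k-1+\alpha)\pi/(2d)\}}{\sin^2\{(2k-1)\pi/(2d)\}}.\tag{4·1}$$

Put $\psi_k=(2k-1+\alpha)\pi/d$, $\zeta_k=e^{i\psi_k}$ and

$$p(z)=\sum_{j=0}^dp_jz^j=(1+z)^{d-2m}\prod_{k=1}^m(z-\zeta_k)(z-\bar\zeta_k).$$

The coefficients are real, with $p_j=p_{d-j}$ and $p_0=1$. At $\alpha=0$ we have $p(z)=1+z^d$, so in general $p(1)=2F_d(\alpha)$. At $\alpha=1$ we have $p(z)=(1+z)(z^d-1)/(z-1)$, so $F_d(1)=d$.

The identity $\sum_{k=1}^d\csc^2\{(2k-1)\pi/(2d)\}=d^2$ shows that $-\pi^2/4\le(\log F_d)''\le0$ on $[0,1]$. Therefore

$$d^\alpha\le F_d(\alpha)\le e^{\pi^2/32}d^\alpha<1.37\,d^\alpha.\tag{4·2}$$

To find the limit, write $\sin x=xe^{\varphi(x)}$ in (4·1). The factors $x$ give a ratio of gamma functions, asymptotic to $\pi m^\alpha/\Gamma\{(1+\alpha)/2\}^2$. The other factors give a Riemann sum and tend to $e^{\alpha\varphi(\pi/2)}=(2/\pi)^\alpha$. Thus, as $d\to\infty$,

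$$F_d(\alpha)\sim\pi^{1-\alpha}d^\alpha/\Gamma\{(1+\alpha)/2\}^2.\tag{4·3}$$

Up to a factor $\pi/2$, the derivative $F_d'(0)$ is the cotangent sum in Szegő's (1943) bound for conjugate trigonometric polynomials and in its analogue for triangular matrices (Gohberg & Krein, 1970, Ch. 3). Our argument follows the classical method for such problems, which is to find a quadrature formula with weights of the right sign. Related questions on polynomials with restricted range are treated by Córdova & Ruscheweyh (1989).

Below, Re of a matrix is taken entry by entry. For $|\zeta|=1$, let $v(\zeta)=(\zeta^{-1},\dots,\zeta^{-d})^T$.

**Lemma 3.** *For $0\le\alpha<1$ there are $z_1,\dots,z_m\in\mathbb C^d$ such that*

$$N=\mathbf 1\mathbf 1^T+\sum_{k=1}^m\operatorname{Re}\{e^{i(1-\alpha)\pi/2}z_kz_k^*\}$$

*is lower triangular, with every diagonal entry equal to $F_d(\alpha)$.*

*Proof.* Write $p(e^{i\psi})=e^{id\psi/2}q(\psi)$. The function $q$ is real and $q(0)>0$. Its zeros in $(0,\pi)$ are the simple zeros $\psi_1<\dots<\psi_m$, so $q'(\psi_k)$ has sign $(-1)^k$. Since $e^{id\psi_k/2}=-i(-1)^ke^{i\alpha\pi/2}$, differentiation gives

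$$\zeta_kp'(\zeta_k)=-e^{i\alpha\pi/2}|q'(\psi_k)|.$$

For $0\le j\le d-1$, the function $z^j(z+1)/\{z(z-1)p(z)\}$ is $O(z^{-2})$ at infinity, so its residues sum to zero. It has no pole at $-1$. Its residues at $0$, $1$ and $\zeta_k$ are, respectively,

$$-\delta_{j0},\qquad 1/F_d(\alpha),\qquad e^{i(1-\alpha)\pi/2}\zeta_k^j\cot(\psi_k/2)/|q'(\psi_k)|,$$

and those at $\bar\zeta_k$ are the conjugates. Putting $c_k=2F_d(\alpha)\cot(\psi_k/2)/|q'(\psi_k)|>0$, we obtain

$$1+\sum_kc_k\operatorname{Re}\{e^{i(1-\alpha)\pi/2}\zeta_k^j\}=F_d(\alpha)\delta_{j0}.$$

With $z_k=c_k^{1/2}v(\zeta_k)$, the left-hand side is $N_{a,a+j}$. □

**Theorem 1.** *Let $0\le\alpha<1$. If $T$ is a complex $d\times d$ $\alpha$-sectorial matrix with eigenvalues $\nu_1,\dots,\nu_d$, then*

$$\lambda_{\max}\{H(T)\}\le F_d(\alpha)\max_j\operatorname{Re}\nu_j.\tag{4·4}$$

*The lower triangular Toeplitz matrix $T_0$ with first column $(p_0,\dots,p_{d-1})^T$ is $\alpha$-sectorial and attains equality. Moreover $H(T_0)>0$, $H(T_0)\mathbf 1=F_d(\alpha)\mathbf 1$ and, for even $d$, $Z(T_0)^2=-\tan^2(\alpha\pi/2)I$.*

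*Proof.* Let $x$ be a unit vector. After a unitary change of basis, $T$ is lower triangular. After a further diagonal unitary change, $x$ has nonnegative entries. Put $D=\operatorname{diag}(x)$ and $U=\operatorname{Re}(DTD)$, which is real, lower triangular and $\alpha$-sectorial. With $N$ from Lemma 3,

$$F_d(\alpha)\sum_jx_j^2\operatorname{Re}\nu_j=\operatorname{tr}(UN)=\mathbf 1^TU\mathbf 1+\sum_k\operatorname{Re}\{e^{i(1-\alpha)\pi/2}z_k^*Uz_k\}\ge\mathbf 1^TU\mathbf 1 .$$

Since $\mathbf 1^TU\mathbf 1=x^*H(T)x$, this proves (4·4).

For $|\zeta|=1$, the $a$th entry of $T_0v(\zeta)$ is $\zeta^{-a}\sum_{j<a}p_j\zeta^j$. Because $p_j=p_{d-j}$, that of $\zeta^dT_0^Tv(\zeta)$ is $\zeta^{-a}\sum_{j\ge a}p_j\zeta^j$. Hence

$$(T_0+\zeta^dT_0^T)v(\zeta)=p(\zeta)v(\zeta).\tag{4·5}$$

Taking $\zeta^d=1$ shows that $H(T_0)\mathbf 1=F_d(\alpha)\mathbf 1$, and that the distinct eigenvalues of $2H(T_0)$ are among the numbers $(-1)^kq(2\pi k/d)$, $0\le k\le m$. These are positive, because $2\pi k/d$ is not a zero of $q$ and exactly $k$ of the $\psi_j$ lie below it.

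Now take $\zeta=\zeta_k$, for which $\zeta^d=-e^{i\alpha\pi}$. By (4·5), $H(T_0)^{1/2}v(\zeta_k)$ is an eigenvector of $Z(T_0)$ with eigenvalue $i\tan(\alpha\pi/2)$. The zeros $\bar\zeta_k$ give the opposite eigenvalue, and for odd $d$ the zero $-1$ gives the eigenvalue $0$. These $d$ eigenvectors are independent, by Vandermonde's determinant. Thus $T_0$ has index $\alpha$, and the formula for $Z(T_0)^2$ holds when $d$ is even. All eigenvalues of $T_0$ equal one, so equality holds in (4·4). □

The identity that proved the upper bound also supplies our examples for general $S$, once $\alpha$ and $1-\alpha$ are interchanged.

**Lemma 4.** *Let $A$ be a real $k\times k$ matrix of index $\gamma>0$, and let $n=2m+1$. There are real $k\times n$ matrices $Y_1,\dots,Y_m$ such that $N=\mathbf 1\mathbf 1^T+\sum Y_j^TAY_j$ is lower triangular, with every diagonal entry equal to $F_n(1-\gamma)$.*

*Proof.* Put $\phi=\gamma\pi/2$. The matrix $Z(A)$ has an invariant plane on which its eigenvalues are $\pm i\tan\phi$. Hence there is a real $k\times2$ matrix $G$ with

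$$G^TAG=\begin{pmatrix}\cos\phi&\sin\phi\\-\sin\phi&\cos\phi\end{pmatrix}.$$

For $z\in\mathbb C^n$, the matrix $Y=G(\operatorname{Re}z,\operatorname{Im}z)^T$ satisfies $Y^TAY=\operatorname{Re}(e^{i\phi}zz^*)$. Apply Lemma 3 in dimension $n$ with $\alpha=1-\gamma$. □

## 5. Main results on the speed of ECM

Let $R(d,S)$ be the supremum of $\sigma_{\rm ECM}/\sigma_{\rm EM}$ over problems of order $(d,S)$. When $\Omega=I$ we have $\Lambda=(I-M_{\rm ECM})^{-1}$, whose eigenvalues have modulus at most $1/\sigma_{\rm ECM}$. Theorem 1 then gives

$$\sigma_{\rm ECM}\,\lambda_{\max}\{H(\Lambda)\}\le F_d(\alpha)\quad\text{whenever $\Lambda$ is $\alpha$-sectorial}.\tag{5·1}$$

For two steps this yields the exact answer, even when the rate of the CM algorithm is prescribed.

**Theorem 2.** *Suppose that $S=2$ and $\rho(P)=c^2$, where $0\le c<1$. Then*

$$\frac{\sigma_{\rm ECM}}{\sigma_{\rm EM}}\le\frac{2+2c}{2+c}\,F_d\Big(\frac2\pi\arcsin\frac c2\Big).\tag{5·2}$$

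*For every such $c$ and every even $d$, equality holds in a problem whose steps partition $\theta$ into two equal blocks.*

*Proof.* Let $\sin(\alpha\pi/2)=c/2$, and use the notation of (3·3), with the $C$-inner product. On the range of $P_1$, the operator $G=P_1(I-P_2)P_1$ is at least $1-c^2$. Therefore

$$\|P_1u_2\|_C^2=\langle y_1,G^2y_1\rangle_C\ge(1-c^2)\langle y_1,Gy_1\rangle_C=(1-c^2)\|u_2\|_C^2.$$

Since $P_1u_1=0$, the number $r=\langle u_1,u_2\rangle_C$ satisfies $|r|\le c\|u_1\|_C\|u_2\|_C\le cb/2$, where $b=\|u_1\|_C^2+\|u_2\|_C^2$. Now $x^*\Lambda x=b+\bar r$ and $x^*Cx=b+2\operatorname{Re}r$. It follows that $\Lambda$ is $\alpha$-sectorial and that $C\le\{(2+2c)/(2+c)\}H(\Lambda)$. Then (5·1) gives (5·2).

For equality, take blocks of size $d/2$ and

$$C=\begin{pmatrix}I&cI\\cI&I\end{pmatrix},\qquad\Lambda=\begin{pmatrix}I&0\\cI&I\end{pmatrix}.$$

Here $\rho(P)=c^2$ and $Z(\Lambda)^2=-\tan^2(\alpha\pi/2)I=Z(T_0)^2$. A real skew-symmetric matrix whose square is scalar has a canonical orthonormal basis starting with any prescribed unit vector. So there is an orthogonal $U$ with $U^TZ(\Lambda)U=Z(T_0)$ and $U\mathbf 1=\mathbf 1$.

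Put $X=H(\Lambda)^{-1/2}UH(T_0)^{1/2}$. Then $X^T\Lambda X=T_0$, and $X\mathbf 1$ is a multiple of $\mathbf 1$. Since $C\mathbf 1=(1+c)\mathbf 1$ and $H(\Lambda)\mathbf 1=(1+c/2)\mathbf 1$,

$$\lambda_{\max}(X^TCX)\ge\frac{1+c}{1+c/2}\,\frac{\mathbf 1^TT_0\mathbf 1}{d}=\frac{2+2c}{2+c}F_d(\alpha).$$

With $\Omega=\epsilon(XX^T)^{-1}$ and $\epsilon$ small, (2·1) gives $\sigma_{\rm ECM}=\epsilon$ and equality in (5·2). □

At $c=0$ the bound is one, in agreement with the case of orthogonal parameters treated by Sexton & Swensen (2000). Every fixed $c>0$ allows a gain that grows as a power of $d$. Letting $c\to1$, and using (4·3) and monotonicity in $d$, we obtain the following.

**Corollary 1.** *For even $d$, $R(d,2)=\frac43F_d(\frac13)$. As $d\to\infty$ through all integers,*

$$R(d,2)\sim\frac{4\pi^{2/3}}{3\,\Gamma(2/3)^2}\,d^{1/3}\approx1.56\,d^{1/3}.$$

For instance, $R(2,2)=2$ and $R(4,2)=2(2+\sqrt3)/3$. We turn to general $S$.

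**Theorem 3.** *For all $d\ge1$ and $S\ge2$, with $\alpha=(S-1)/(S+1)$,*

$$\tfrac13d^{\alpha}\le R(d,S)\le\frac{2S}{S+1}F_d(\alpha)\le3d^{\alpha}.$$

*If $d>S$, the supremum over problems whose steps partition $\theta$ is at least $(d/S)^\alpha/1.37$.*

*Proof.* The upper bounds follow from (5·1), Lemma 2 and (4·2).

For the lower bounds we first construct a small problem of nearly extremal index. Let $L$ be the $S\times S$ lower triangular matrix of ones. Then $w^*L^{-1}w=\sum|w_s|^2-\sum_{s\ge2}\bar w_sw_{s-1}$, so $H(L^{-1})>0$ and $L^{-1}$ is $\alpha$-sectorial, as in Lemma 1. With $\eta=\pi/(S+1)$ and $w_s=e^{is\eta}\sin(s\eta)$,

$$w^*L^{-1}w=\|w\|^2(1-e^{-i\eta}\cos\eta)=\|w\|^2e^{i\alpha\pi/2}\sin\eta.$$

Thus $L^{-1}$ and $L$ have index exactly $\alpha$.

Let $k=\min(S,3)$. Choose a real $k\times S$ matrix $E$ of rank $k$ whose row space contains $\mathbf 1^T$, $\operatorname{Re}w^T$ and $\operatorname{Im}w^T$, and choose $f$ with $f^TE=\mathbf 1^T$. In $R^k$, take complete-data information $ff^T+\delta I$, and let the $s$th step search along the $s$th column of $E$. By (3·2), as $\delta\to0$ the matrix $\Lambda$ of this problem tends to $A=(EL^{-1}E^T)^{-1}$, which has index $\alpha$.

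Suppose that $d>k$, and put $m=\lfloor(d-1)/k\rfloor$ and $n=2m+1$. By padding we may work in dimension $km+1$. Form the direct sum of $m$ copies of the small problem and one further coordinate, which has complete-data information one and is updated in the first step. Stack the matrices $Y_1,\dots,Y_m$ of Lemma 4 above the row $\mathbf 1^T$, and append zero columns to obtain a square matrix $X_0$. Choose nonsingular $X_\delta\to X_0$. Then

$$X_\delta^T\Lambda X_\delta\to N\oplus0,\qquad\liminf_{\delta\to0}\lambda_{\max}(X_\delta^TCX_\delta)\ge n .$$

Take $\Omega=\epsilon(X_\delta X_\delta^T)^{-1}$. By (2·1), as $\epsilon\to0$,

$$\sigma_{\rm ECM}/\sigma_{\rm EM}\to\lambda_{\max}(X_\delta^TCX_\delta)\min_\nu\operatorname{Re}(1/\nu),$$

where $\nu$ ranges over the eigenvalues of $X_\delta^T\Lambda X_\delta$. As $\delta\to0$, $n$ of these eigenvalues tend to $F_n(1-\alpha)$. The others tend to zero inside $\mathcal K_\alpha$, so for them $\operatorname{Re}(1/\nu)\to\infty$. Therefore

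$$R(d,S)\ge n/F_n(1-\alpha)\ge n^\alpha/1.37 .$$

Since $d\le3m+3\le2n$, this exceeds $d^\alpha/3$. If $d\le k$, it suffices to pad a one-parameter problem, in which ECM and EM coincide.

For partitions, repeat the argument with $k=S$ and $E=I$. Then $n\ge d/S$. □

The spectral radius of a nonnormal matrix can be a poor guide to a finite number of iterations, so we next compare iteration counts directly. For $\ell\ge2$, let $t_{\rm EM}$ and $t_{\rm ECM}$ be the least integers $t$ for which the respective rate matrices satisfy $\|M^t\|_\Omega\le e^{-\ell}$. In model (3·1), this is the number of iterations needed to multiply the log-likelihood deficit by at most $e^{-2\ell}$ from every starting value. As in the definition of speed, we give no credit for extremely fast contraction, and so use $\max(t_{\rm ECM},\ell)$.

**Theorem 4.** *For $d\ge1$, $S\ge2$ and $\ell\ge2$, with $\alpha=(S-1)/(S+1)$,*

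$$\frac1{42}\{\min(d,\ell)\}^\alpha\le\sup\frac{t_{\rm EM}}{\max(t_{\rm ECM},\ell)}\le60\{\min(d,\ell)\}^\alpha,$$

*where the supremum is over problems of order $(d,S)$.*

*Proof.* Take $\Omega=I$ and write $M=M_{\rm ECM}$.

For the upper bound, put $h=\ell/\max(t_{\rm ECM},\ell)\le1$. Since $t_{\rm EM}\le1+\ell/\sigma_{\rm EM}$, it suffices to prove that

$$1/\sigma_{\rm EM}\le58\{\min(d,\ell)\}^\alpha/h.\tag{5·3}$$

By Lemma 2(c), $\|M\|\le1$, so $\|M^j\|\le e^{\ell-jh}$ for all $j\ge0$. Hence $\sigma_{\rm ECM}\ge1-e^{-h}\ge h/2$, and Theorem 3 gives $1/\sigma_{\rm EM}\le6d^\alpha/h$.

For the bound in terms of $\ell$, put $r=h\ell^{-\alpha}/4$ and consider

$$G(w)=\{(1+r-w)I-M\}^{-1}\qquad(w\in\mathcal K_\alpha,\ |w|\le h/4).$$

Here $|1+r-w|\ge e^{-h/2}$. The Neumann series shows that $G$ is analytic and that

$$\|G(w)\|\le e^{\ell+h}/(e^{h/2}-1)\le2e^\ell/r.$$

On the two straight edges of the region, $w-r$ is at distance at least $r\sin(\alpha\pi/2)\ge r/2$ from $\mathcal K_\alpha$. Since $I-M=\Lambda^{-1}$ is $\alpha$-sectorial, $\|G(w)\|\le2/r$ there.

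The map $w\mapsto(4w/h)^{1/\alpha}$ takes the region onto the right half of the unit disc and sends $r$ to $1/\ell$. The harmonic measure of the circular arc at $r$ is therefore $(4/\pi)\arctan(1/\ell)\le4/(\pi\ell)$. The maximum principle for the subharmonic function $\log\|G\|$ now gives

$$\|\Lambda\|=\|G(r)\|\le2e^{4/\pi}/r\le29\ell^\alpha/h.$$

By Lemma 2(b), $1/\sigma_{\rm EM}=\|C\|\le2\|\Lambda\|$, and (5·3) follows.

For the lower bound we use the following estimate, valid for any $n\times n$ contraction $M$ with speed $\sigma$:

$$\|M^t\|\le2^{n-1}(1-\sigma/3)^t.\tag{5·4}$$

Estimates of this type are classical (Pták & Young, 1980). To prove this one, make $M$ lower triangular by a unitary change of basis, and let $M(z)$ have entries $z^{a-b}M_{ab}$. This polynomial has norm at most one on the unit circle, and $\|M(0)\|=\rho(M)=\rho$. The Schwarz–Pick lemma, applied to $y^*M(z)x$ for unit vectors $x$ and $y$, gives

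$$\|M(\tfrac12)\|\le(2\rho+1)/(2+\rho)\le1-\sigma/3.$$

Also, $M$ is similar to $M(\frac12)$ through a diagonal matrix of condition number $2^{n-1}$. This proves (5·4).

Now put $n=\min(d,\lceil\ell\rceil)$. The proof of Theorem 3 provides a problem of order $(n,S)$ with $\sigma_{\rm ECM}\ge n^\alpha\sigma_{\rm EM}/3$ and $\sigma_{\rm EM}\le\frac12$. Since $n-1\le\ell$, (5·4) gives $\max(t_{\rm ECM},\ell)\le7\ell/\sigma_{\rm ECM}$. On the other hand, $t_{\rm EM}\ge\ell/(2\sigma_{\rm EM})$. Padding to dimension $d$ completes the proof. □

## 6. Multi-cycle ECM

With two cycles the situation is simple. Take $\Omega=I$. Then $I-B_s\ge M_{\rm EM}\ge0$, and the spectral radius of a product of two positive semidefinite matrices is monotone in each factor. Hence $\rho(M_{\rm MC})\ge\rho(M_{\rm EM})^2$, and $\sigma_{\rm MC}\le2\sigma_{\rm EM}$. In general, $S$ cycles have the exponent that belongs to $S-1$ steps of ECM.

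**Theorem 5.** *Let $d\ge1$, $S\ge2$, $\alpha=(S-1)/(S+1)$ and $\beta=(S-2)/S$. Over problems of order $(d,S)$,*

$$\frac{d^\alpha}{3S}\le\sup\frac{\sigma_{\rm ECM}}{\sigma_{\rm MC}}\le6S^2d^\alpha,$$

$$\frac{d^\beta}{11S}\le\sup\frac{\sigma_{\rm MC}}{\sigma_{\rm EM}}\le2S^4d^\beta,\qquad\frac{d^\beta}{11S}\le\sup\frac{\sigma_{\rm MC}}{\sigma_{\rm ECM}}\le4S^5d^\beta .$$

*Proof.* We treat in turn the first line, the other upper bounds and the other lower bounds.

(i) By (5·1) and Lemma 2(b), $\sigma_{\rm ECM}\le2F_d(\alpha)\lambda\le3d^\alpha\lambda$. By Lemma 2(c), $\lambda\le2S^2\sigma_{\rm MC}$. This gives the upper bound in the first line. In the examples for Theorem 3, $\Omega$ is proportional to $\epsilon$, so $M_{\rm MC}=I-B\Omega+O(\epsilon^2)$. The eigenvalues of $B\Omega$ are real and positive, so $\sigma_{\rm MC}/\lambda\to1$ as $\epsilon\to0$. Since $\lambda\le S\sigma_{\rm EM}$, the lower bound follows.

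(ii) Take $\Omega=I$ and put $K_s=I-B_s$. The matrix $M'=K_S^{1/2}K_{S-1}\cdots K_1K_S^{1/2}$ has the same eigenvalues as $M_{\rm MC}$. With $y=K_S^{1/2}x$,

$$x^*(I-M')x=x^*B_Sx+y^*(I-K_{S-1}\cdots K_1)y .$$

By Lemma 1(a), $I-M'$ is therefore sectorial with parameter $\alpha_{S-1}=\beta$.

Next apply Lemma 1(b) and (c) to all $S+1$ factors of $M'$, noting that $B_S/2\le I-K_S^{1/2}\le B_S$. They show that $H=H(I-M')$ is positive definite, with smallest eigenvalue at most $2(S+1)\lambda$. With $Z=Z(I-M')$,

$$H\{(I-M')^{-1}\}=H^{-1/2}(I-Z^2)^{-1}H^{-1/2}\ge\cos^2(\beta\pi/2)H^{-1}\ge4S^{-2}H^{-1}.$$

Theorem 1, applied to $(I-M')^{-1}$, now gives

$$\sigma_{\rm MC}\le\tfrac12S^2(S+1)F_d(\beta)\lambda\le2S^3d^\beta\lambda.$$

The upper bounds follow from $\lambda\le S\sigma_{\rm EM}$ and $\lambda\le2S^2\sigma_{\rm ECM}$.

(iii) If $S=2$ or $d\le S+1$, a padded one-parameter problem suffices. Otherwise put $m=\lfloor(d-2)/S\rfloor$ and $n=2m+1\ge d/S$. By padding, assume that $d=Sm+2$.

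Arrange the coordinates into $m$ groups of size $S$ and a final pair. Step $s$ updates the $s$th member of each group, and steps 1 and 2 also update the first and second members of the pair, respectively. Put $\Omega_0=(I_m\otimes\mathbf 1\mathbf 1^T)\oplus0_2$. Let the columns of $X$ be any basis for the null space of $\Omega_0$, and choose $\Omega_1>0$ with $X^T\Omega_1X=I$. For $0\le\kappa\le1$, define

$$\Omega=\Omega_0+\epsilon\Omega_1,\qquad C=\Omega+(0\oplus R_\kappa),\qquad R_\kappa=\begin{pmatrix}1&\kappa\\\kappa&1\end{pmatrix}.$$

By § 3, each rate matrix has the form $I-A_\epsilon^{-1}\Omega$. As $\epsilon\to0$, $A_\epsilon$ tends to

$$A_{\rm EM}=(I_m\otimes\mathbf 1\mathbf 1^T)\oplus R_\kappa,\quad A_{\rm ECM}=(I_m\otimes L)\oplus\operatorname{tril}(R_\kappa),\quad A_{\rm MC}=(I_m\otimes L)\oplus I_2,$$

respectively. The eigenvalues of the rate matrix are $1-\epsilon/\nu$, where $\nu$ ranges over the eigenvalues of $\epsilon\Omega^{-1}A_\epsilon$. Simultaneous diagonalization of $\Omega_0$ and $\Omega_1$ shows that $\epsilon\Omega^{-1}\to XX^T$. Thus, for each algorithm,

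$$\limsup_{\epsilon\to0}\sigma/\epsilon\le1/\rho(X^TAX).\tag{6·1}$$

The matrix $L^{-1}\mathbf 1\mathbf 1^T$ is idempotent of rank one, so $m$ eigenvalues of $M_{\rm MC}$ tend to zero. The other $d-m$ correspond to the eigenvalues $\nu$ of the nonsingular $\alpha$-sectorial matrix $X^TA_{\rm MC}X$. Hence

$$\sigma_{\rm MC}/\epsilon\to\min_\nu\operatorname{Re}(1/\nu).\tag{6·2}$$

On vectors orthogonal to $\mathbf 1$, the form $u^*Lu$ equals the corresponding form of order $S-1$ in $(u_1,\dots,u_{S-1})$, which has index $\beta$. Lemma 4 therefore gives $S\times n$ matrices $Y_j$, with columns orthogonal to $\mathbf 1$, such that $N=\mathbf 1\mathbf 1^T+\sum Y_j^TLY_j$ is triangular with diagonal entries $F_n(1-\beta)$. Stack the $Y_j$ above two rows equal to $\mathbf 1^T/\sqrt2$, and append $d-m-n\ge0$ zero columns. The resulting matrix is a limit of admissible bases $X$, along which

$$X^TA_{\rm EM}X\to(1+\kappa)\mathbf 1\mathbf 1^T\oplus0,\quad X^TA_{\rm ECM}X\to(N+\tfrac12\kappa\mathbf 1\mathbf 1^T)\oplus0,\quad X^TA_{\rm MC}X\to N\oplus0 .$$

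As in Theorem 3, the right-hand side of (6·2) tends to $1/F_n(1-\beta)$. For EM, that of (6·1) has limit at most $1/n$.

It remains to choose $\kappa$ so that ECM is also slow. Let $r$ be the maximum of $\rho(N+\frac12\kappa\mathbf 1\mathbf 1^T)$ over $0\le\kappa\le1$. The function $g(z)=\frac12z\mathbf 1^T(rI-zN)^{-1}\mathbf 1$ is analytic for $|z|<1$, and there

$$0\ne\det\{rI-z(N+\tfrac12\kappa\mathbf 1\mathbf 1^T)\}=\det(rI-zN)\{1-\kappa g(z)\}\qquad(0\le\kappa\le1).$$

So $g$ omits $[1,\infty)$, and is subordinate to the Koebe function $4z/(1+z)^2$. Hence $n/(2r)=g'(0)\le4$, that is, $r\ge n/8$. With the maximizing $\kappa$, both suprema are at least

$$n/\{8F_n(1-\beta)\}\ge n^\beta/11\ge d^\beta/(11S).\qquad\square$$

## 7. Discussion

The results are local and count iterations rather than computing time. The examples have most of their information missing and are tuned to their CM-steps, so they do not suggest that ECM is usually faster than EM. The upper bounds apply to every problem. For instance, in a smooth model with a thousand parameters and two CM-steps, Theorem 3 and (4·2) limit the gain in speed to less than a factor of 19, while Corollary 1 shows that a gain of 13 or more can occur.

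We have not found the exact value of $R(d,S)$ for $S\ge3$, or for $S=2$ and odd $d\ge3$, and the powers of $S$ in Theorem 5 have not been optimized.

Corollary 1 also answers a question about blocking in the Gibbs sampler. Consider a normal target with three blocks $(Y_{\rm mis},\theta_1,\theta_2)$. Let $C$ and $\Omega$ be the conditional and marginal precision matrices of $\theta=(\theta_1,\theta_2)$. The systematic-scan sampler has rate $\rho(M_{\rm ECM})$, and the sampler that draws $\theta$ jointly has rate $\rho(M_{\rm EM})$ (Roberts & Sahu, 1997; Sahu & Roberts, 1999). Roberts & Sahu noted that blocking can slow convergence, and Mak & Hobert (2026) give qualitative comparisons for general targets. For normal targets with three blocks we now have the worst case. Merging two blocks of total dimension $d$ divides the speed by at most $\frac43F_d(\frac13)$, and for even $d$ no smaller bound holds.

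## References

Badea, C. & Seifert, D. (2016). Ritt operators and convergence in the method of alternating projections. *J. Approx. Theory* **205**, 133–48.

Córdova, A. & Ruscheweyh, S. (1989). On maximal ranges of polynomial spaces in the unit disk. *Constr. Approx.* **5**, 309–27.

Crouzeix, M. (2008). A functional calculus based on the numerical range: applications. *Linear Multilinear Algebra* **56**, 81–103.

Delyon, B. & Delyon, F. (1999). Generalization of von Neumann's spectral sets and integral representation of operators. *Bull. Soc. Math. France* **127**, 25–41.

Dempster, A. P., Laird, N. M. & Rubin, D. B. (1977). Maximum likelihood from incomplete data via the EM algorithm (with discussion). *J. R. Statist. Soc.* B **39**, 1–38.

Gohberg, I. C. & Krein, M. G. (1970). *Theory and Applications of Volterra Operators in Hilbert Space.* Providence: American Mathematical Society.

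Jeong, H., Kong, M., Needell, D., Swartworth, W. & Ward, R. (2023). Nearly optimal bounds for cyclic forgetting. *Adv. Neural Info. Proces. Syst.* **36**.

Liu, C. & Rubin, D. B. (1998). Maximum likelihood estimation of factor analysis using the ECME algorithm with complete and incomplete data. *Statist. Sinica* **8**, 729–47.

Mak, X. & Hobert, J. P. (2026). Extensions of the solidarity principle of the spectral gap for Gibbs samplers to their blocked and collapsed variants. arXiv:2601.06745.

Meng, X. L. (1994). On the rate of convergence of the ECM algorithm. *Ann. Statist.* **22**, 326–39.

Meng, X. L. & Rubin, D. B. (1993). Maximum likelihood estimation via the ECM algorithm: A general framework. *Biometrika* **80**, 267–78.

Pták, V. & Young, N. J. (1980). Functions of operators and the spectral radius. *Linear Algebra Appl.* **29**, 357–92.

Roberts, G. O. & Sahu, S. K. (1997). Updating schemes, correlation structure, blocking and parameterization for the Gibbs sampler. *J. R. Statist. Soc.* B **59**, 291–317.

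Sahu, S. K. & Roberts, G. O. (1999). On convergence of the EM algorithm and the Gibbs sampler. *Statist. Comp.* **9**, 55–64.

Sexton, J. & Swensen, A. R. (2000). ECM algorithms that converge at the rate of EM. *Biometrika* **87**, 651–62.

Szegő, G. (1943). On conjugate trigonometric polynomials. *Am. J. Math.* **65**, 532–6.

van Dyk, D. A. & Meng, X. L. (1997). On the orderings and groupings of conditional maximizations within ECM-type algorithms. *J. Comp. Graph. Statist.* **6**, 202–23.

van Dyk, D. A. & Meng, X. L. (2010). Cross-fertilizing strategies for better EM mountain climbing and DA field exploration: A graphical guide book. *Statist. Sci.* **25**, 429–49.
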